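\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\depth}{\operatorname{depth}}
\newcommand{\diam}{\operatorname{diam}}

\title{Exact Online STIT Kernels at Mondrian Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random partitions provide sparse feature maps for kernel machines. The Mondrian process can be sampled online with $\mathcal O(d)$ operations per level of its tree, but its cuts are axis-aligned. Its isotropic counterpart, the isotropic STIT process, has been regarded as too expensive, and the uniformly rotated Mondrian kernel was proposed as a substitute. In this work, we give an exact online sampler for every STIT process that uses no polytopes, convex hulls, or bounding boxes. On every input sequence, its expected number of point--hyperplane comparisons is at most twice the number needed to route the points down the finished tree. We also determine the worst-case depth of the isotropic tree. As a result, an exact isotropic STIT feature of lifetime $\lambda$ on $n$ points of diameter $D$ costs $\mathcal O(d\log^{3/2}n\,\log(2+\lambda D))$ per point, which in high dimension is less than the cost of one rotation. To treat general cut directions, we prove that the zero cell of every stationary Poisson hyperplane tessellation has radius of order $\sqrt d$ after a linear normalization and has $\mathcal O(d^{3/2})$ facets on average. Both orders are optimal.
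\end{abstract}

\section{INTRODUCTION}

A random feature map, in the sense of \citet{RR07}, replaces a kernel by an inner product of explicit random vectors. Any random partition of the input space gives such a map: a point is encoded by its cell, and the kernel is the probability that two points share a cell. \citet{Balog16} built the \emph{Mondrian kernel} in this way from the Mondrian process of \citet{RT08}. One sample of this process contains features for all bandwidths up to its lifetime. Moreover, it can be extended exactly to a new point of $\R^d$ with $\mathcal O(d)$ operations per level of the tree \citep{LRT14}.

The Mondrian process is the axis-aligned member of the family of stable under iteration (STIT) processes \citep{NW05}, in which the cut directions may have any distribution. The isotropic member yields the kernel $e^{-\lambda\|x-x'\|_2}$ \citep{OT22}. STIT forests attain minimax rates \citep{OT24}, and oblique cuts have improved on axis-aligned ones in experiments \citep{Ge19}.

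The obstacle has been computation. The rate at which a group of points is cut is the mean width of its convex hull. For the Mondrian process this is read off a bounding box, but for the isotropic process it is \#P-hard to compute (Appendix~\ref{a:hard}). Practical methods have therefore restricted the directions or changed the process. In particular, \citet{OO25} proposed to avoid the isotropic STIT process by rotating the data uniformly at random before each Mondrian process. This gives an isotropic kernel, although not the exponential one, and applying the rotation takes order $d^2$ operations per point and per tree.

This work removes the obstacle. We show that \emph{every STIT process can be sampled exactly and online with a constant number of elementary operations per level, on average} (Theorem~\ref{t:sampler}). At each node, the sampler proposes hyperplanes that separate the new point from the most recent point in the node, and it checks each proposal against the other points from newest to oldest. A single check can be long. However, for any fixed hyperplane, the lengths of these checks are the lengths of disjoint runs in a binary sequence, and so they sum to at most the size of the node. This holds for every dataset and every order of arrival.

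The cost of the sampler is thus governed by the depth of the tree, which we bound in three settings (Theorem~\ref{t:depth}). For isotropic cuts and arbitrary data, we find the worst-case order, which does not involve the ambient dimension. For arbitrary directions and log-concave data, the fully grown tree has expected depth $\mathcal O(\log^2 n)$. For arbitrary directions and arbitrary data, the expected depth grows by $\mathcal O(d^{3/2})$ each time the lifetime doubles. We also give a stateless feature map whose law is close to that of the isotropic process in total variation (Theorem~\ref{t:stateless}).

The last depth bound rests on a geometric result of independent interest. \citet{OO25} pointed out that existing tail bounds for the circumradius of a Poisson cell have constants with an unknown dependence on the directional distribution, and they suggested seeking more general explicit bounds. Theorem~\ref{t:cells} gives one with universal constants and the optimal dependence on the dimension.

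\subsection{Related Work}

\citet{Ge19} sample isotropic cuts by rejection from a ball enclosing the data in a cell. They approximate the cutting rate by that of the ball, and they require the test points in advance. Thinning would make their batch scheme exact, but the ball can overestimate the rate by a factor of order $\sqrt d$. \citet{Fan20} give an online algorithm for cuts that involve two coordinates. It maintains a planar hull for every pair of coordinates, at a cost of order $d^2$ per level. \citet{OT22} reduce a process with finitely many directions to a Mondrian process with one coordinate per direction. \citet{GW26} use Poisson hyperplane processes to construct hash functions for the kernels $e^{-\|x-x'\|_p}$. Their goal is the two-point collision probability, whereas we sample the entire STIT tree. For the Mondrian process, a logarithmic depth bound under a condition on the density appears in \citet{MGS21}.

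Our extension step has the same structure as that of \citet{LRT14}. Simulating a Poisson-driven object one site at a time, while rejecting proposals that conflict with earlier sites, is the method of \citet{DEO16} for max-stable processes. The observation that a proposal which is made often is also rejected quickly goes back to \citet{KLM89}, who scan in random order. To the best of our knowledge, the application to STIT processes and the backward scan that handles every input order are new.

\section{BACKGROUND}

We first recall STIT processes and their restrictions to data. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

Write $H(u,b)=\{x:\ip ux=b\}$. Let $\mu$ be a finite even measure on $S^{d-1}$ whose support spans $\R^d$. We call $\mu$ the \emph{directional measure}. It defines the translation invariant measure
\[
\Lambda(\cdot)=\int_{S^{d-1}}\int_\R\one[H(u,b)\in\cdot\,]\,\dd b\,\dd\mu(u)
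\]
on hyperplanes. For a compact set $S$, let $[S]$ be the set of hyperplanes that meet the convex hull of $S$, and put
\[
W(S)=\Lambda([S])=\int\max_{x,y\in S}\ip u{x-y}\,\dd\mu(u),\qquad
\rho(x,y)=W(\{x,y\}).
\]
Hyperplanes through a given point form a null set, which we ignore. The Mondrian process has $\mu=\frac12\sum_i(\delta_{e_i}+\delta_{-e_i})$ and $\rho(x,y)=\|x-y\|_1$. The \emph{isotropic} process has uniform $\mu$, normalized so that $\rho(x,y)=\|x-y\|_2$. In terms of a standard Gaussian vector $g$, it satisfies
\begin{equation}\label{e:gauss}
\Lambda(\cdot)=\sqrt{\pi/2}\;\E\int_\R\one[H(g,b)\in\cdot\,]\,\dd b,\qquad
W(S)=\sqrt{2\pi}\;\E\max_{x\in S}\ip gx .
\end{equation}

Let $\mathcal X=(x_1,\dots,x_n)$ be a dataset, with repetitions allowed. We identify a set of indices with the corresponding points. The \emph{STIT tree} $T_n$ of lifetime $\lambda\in(0,\infty]$ is constructed as follows.
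\begin{enumerate}
\item The root holds all indices and is born at time $0$.
\item A node $v$ that holds $S$ and is born at time $\sigma_v$ samples $E\sim\mathrm{Exp}(W(S))$. It lives until $\tau_v=\min\{\sigma_v+E,\lambda\}$, and it is a leaf if $\tau_v=\lambda$.
\item Otherwise, it samples a cut $H_v$ from $\Lambda(\cdot\cap[S])/W(S)$. The two parts of $S$ are given to two children, which are born at time $\tau_v$ and evolve independently.
\end{enumerate}
This is the STIT process of \citet{NW05} on any window containing the data, after deleting the cuts that do not divide the data in their cell. Let $\pi_t$ be the partition of the indices at time $t$, and let $S_t(i)$ be its block containing $i$. Let $\depth_n(i)$ be the number of cuts on the path from the root to $i$. The \emph{path length}
\[
L_n=\sum_{i=1}^n\depth_n(i)
\]
is the number of comparisons made in routing all the points down a tree that is already given.

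The process $t\mapsto S_t(i)$ is a finite Markov chain. At rate $\Lambda(\dd H)$, it loses the points that $H$ separates from $x_i$. Its total jump rate is $W(S_t(i))$, and so
\begin{equation}\label{e:depth}
\E[\depth_n(i)]=\int_0^\lambda\E[W(S_t(i))]\,\dd t .
\end{equation}
The same chain arises when hyperplanes arrive as a Poisson process with intensity $\dd t\,\Lambda(\dd H)$. Hence $S_t(i)$ is distributed as the set of points that share a cell with $x_i$ in a \emph{Poisson hyperplane tessellation} with intensity measure $t\Lambda$. Let $Z_0$ be the \emph{zero cell}, the cell containing the origin, when the intensity measure is $\Lambda$. Then
\begin{equation}\label{e:zero}
S_t(i)\overset{\mathcal D}{=}\{j:x_j-x_i\in t^{-1}Z_0\},\qquad
\PP[j\in S_t(i)]=e^{-t\rho(x_i,x_j)} .
\end{equation}

\section{ONLINE STIT KERNEL}\label{s:alg}

We will now define the sampler. It uses two geometric operations.
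\begin{itemize}
\item A \emph{side test} decides on which side of a hyperplane a point lies. This is one inner product.
\item A \emph{draw} between $x$ and $y$ returns a waiting time $E\sim\mathrm{Exp}(\rho(x,y))$ and an independent hyperplane from $\Lambda(\cdot\cap[\{x,y\}])/\rho(x,y)$, oriented toward $x$. If $x=y$, then $E=\infty$.
\end{itemize}

We charge unit time for arithmetic and for sampling a uniform, exponential, or Gaussian variable. An isotropic draw then takes $\mathcal O(d)$ time. Indeed, let $e=(x-y)/\|x-y\|_2$. By \eqref{e:gauss}, the hyperplane passes through a uniform point of the segment, and its normal is a Gaussian vector reweighted by $|\ip ge|$. We may therefore take the normal to be
\[
g-\ip ge e+\sqrt{2E'}\,e,\qquad E'\sim\mathrm{Exp}(1).
\]
A Mondrian draw picks coordinate $i$ with probability proportional to $|e^{(i)}|$. For the uniform two-coordinate cuts of \citet{Fan20}, we propose $i$ in the same way, propose $j\ne i$ uniformly, and thin with acceptance probability $\|(e^{(i)},e^{(j)})\|_2/\|(e^{(i)},e^{(j)})\|_1\ge2^{-1/2}$. An isotropic draw in the chosen plane completes the step in $\mathcal O(d)$ expected time.

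Each node stores its times, its cut, and a linked list of its points, \emph{newest first}. The tree $T_1$ is a single leaf. To insert a point $x$, we start at the root. On entering a node $v$ with list $y_1,\dots,y_m$, we set $t=\sigma_v$ and proceed as follows.
\begin{enumerate}
\item Draw $(E,H)$ between $x$ and $y_1$, and add $E$ to $t$. If $t\ge\tau_v$, go to Step 4. Otherwise, call $(t,H)$ a \emph{proposal}.
\item Test $y_2,y_3,\dots$ against $H$ in this order. As soon as one of them lies on the same side as $x$, reject the proposal and return to Step 1.
\item If the list is exhausted, accept the proposal and stop after the following update. Insert above $v$ a node with list $x,y_1,\dots,y_m$ that is born at $\sigma_v$ and is cut by $H$ at time $t$. Its children are $v$, now born at time $t$, and a new leaf holding $x$.
\item Put $x$ at the front of the list of $v$. If $v$ is a leaf, stop. Otherwise, enter the child on the side of $H_v$ that contains $x$.
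\end{enumerate}
Lists change only at the front, so they can share their tails and each update takes constant time.

The feature $z(x_i)$ is the one-hot encoding of the leaf of $x_i$. With $M$ independent trees, the \emph{online STIT kernel of order $M$} is
\[
k_M(x_i,x_j)=\frac1M\sum_{m=1}^M z^{(m)}(x_i)^Tz^{(m)}(x_j).
\]
Ignoring the cuts made after time $t$ gives the features for any lifetime $t<\lambda$.

\section{MAIN RESULTS}

We will now state our three results on computation. Their proofs are given in Section~\ref{s:proofs}.

\subsection{Exactness and Cost of the Sampler}

\begin{theorem}\label{t:sampler}
Fix any directional measure, any $\lambda\in(0,\infty]$, and any sequence $x_1,\dots,x_n\in\R^d$.
\begin{enumerate}
\item[(a)] After $n$ insertions, the sampler holds a tree with exactly the law of $T_n$, including its cuts and their times.
\item[(b)] In expectation, the $n$ insertions use at most $2\E[L_n]$ side tests, at most $2\E[L_n]+n$ draws, and $\mathcal O(\E[L_n]+n)$ other operations.
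\item[(c)] If the sequence is random, exchangeable, and independent of the randomness of the sampler, then the $n$-th insertion alone satisfies the bounds in (b) divided by $n$.
\end{enumerate}
\end{theorem}

By (a) and \eqref{e:zero}, the kernel $k_M$ is an unbiased estimator of $e^{-\lambda\rho}$, and the risk bounds for STIT forests in \citet{OT24} apply without change. When a draw takes $\mathcal O(d)$ time, (b) and (c) give $\mathcal O(d)$ time per level, as for the Mondrian process. Part (c) also covers prediction, since a test point from the training distribution can be inserted and the insertion then undone.

\subsection{Depth of STIT Trees}

We say that $\mathcal X$ has \emph{doubling dimension at most $k$}, where $k\ge1$, if every subset of diameter $r$ is a union of at most $2^k$ sets of diameter at most $r/2$. Diameters are Euclidean. For $n\ge2$ we may always take $k=\log_2n$, and for data in an $s$-dimensional subspace we may take $k=Cs$.

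\begin{theorem}\label{t:depth}
The following bounds hold for every $i\le n$.
\begin{enumerate}
\item[(a)] For the isotropic process and any data of diameter at most $D$ and doubling dimension at most $k$,
\[
\E[\depth_n(i)]\le Ck^{3/2}\log(1+\lambda D/k).
\]
Conversely, for every integer $k\ge8$ and all finite $\lambda,D>0$, there is such a dataset in some dimension with $\E[L_n]/n\ge ck^{3/2}\log(1+\lambda D/k)$.
\item[(b)] Suppose that the data are i.i.d.\ with density $hf$, where $f$ is log-concave and $1\le h\le\beta$. For every directional measure and every $\lambda\le\infty$,
\[
\E[\depth_n(i)]\le16\beta\log(2\beta n)\log n .
\]
\item[(c)] For every directional measure and any data,
\[
\E[\depth_n(i)]\le Cd^{3/2}\log(1+\lambda W(\mathcal X)).
\]
\end{enumerate}
\end{theorem}

Part (b) includes Gaussian data and densities that are bounded above and below on a convex body. Combining the two theorems gives the following.

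\begin{corollary}\label{c:iso}
For any sequence of $n\ge2$ points of diameter $D$, the isotropic STIT features of order $M$ can be sampled exactly and online in expected time
\[
\mathcal O\Big(Mnd\Big[1+\min\big\{\lambda D\sqrt{\log n},\ \log^{3/2}n\,\log(1+\lambda D)\big\}\Big]\Big).
\]
For i.i.d.\ data with a log-concave density, the features for all lifetimes at once can be sampled in expected time $\mathcal O(Mnd\log^2n)$.
\end{corollary}

By comparison, multiplying each point by the $M$ rotation matrices of the uniformly rotated Mondrian kernel takes order $Mnd^2$ operations before any cut is made.

\subsection{A Stateless Isotropic Feature Map}

The exact sampler remembers earlier points. If a small error in law is acceptable, then in the isotropic case each point can instead be processed on its own. The construction nests the slab hashes of \citet{DIIM04} with decreasing widths.

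Fix $\ell\ge1$ and finite $\lambda,D>0$, and let $w(t)=\sqrt{2\ell}\min\{D,2\ell/t\}$. As shared randomness, attach to every finite string $s$ of integers an independent triple $E_s\sim\mathrm{Exp}(1)$, $g_s\sim N(0,I_d)$, $U_s\sim\mathrm{Unif}[0,1]$. A point $x$ starts at time $0$ with the empty string. If it acquires the string $s$ at time $t$, it waits until the time $t'$ with $\sqrt{\pi/2}\int_t^{t'}w=E_s$. If $t'\ge\lambda$, its final label is $s$. Otherwise, it appends $\lfloor\ip{g_s}x/w(t')+U_s\rfloor$ to $s$ and continues. Let $\tilde\pi_t$ group the points by their strings at time $t$.

\begin{theorem}\label{t:stateless}
The number of inner products used for any one point is Poisson with mean at most $8\ell^{3/2}\log(1+\lambda D/\ell)$. For any $n$ points of diameter at most $D$, the total variation distance between the laws of $(\tilde\pi_t)_{t<\lambda}$ and the isotropic STIT process $(\pi_t)_{t<\lambda}$ is at most $2n(n-1)e^{-\ell}$.
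\end{theorem}

In particular, the limiting kernel is within $4e^{-\ell}$ of $e^{-\lambda\|x-x'\|_2}$ whenever $\|x-x'\|_2\le D$. Taking $\ell$ to be a large multiple of $\log n$ gives a polynomially small error for the whole hierarchy, at the cost in Corollary~\ref{c:iso}.

\section{CELLS OF STIT TESSELLATIONS}

By \eqref{e:depth} and \eqref{e:zero}, Theorem~\ref{t:depth}(c) requires a bound on $\E[W(Z_0)]$ that is uniform over directional measures. We call $\mu$ \emph{tight} if
\[
\int_{S^{d-1}}uu^T\,\dd\mu(u)=I_d .
\]
A tight measure has total mass $d$. Every directional measure becomes tight after a linear change of coordinates \citep{Lewis78}, and we recall the argument in Appendix~\ref{a:facets}.

\begin{theorem}\label{t:cells}
Let $R_0=\max_{x\in Z_0}\|x\|_2$. If $\mu$ is tight, then
\begin{equation}\label{e:tail}
\PP[R_0\ge a]\le e^{-ca}\quad\text{for all }a\ge C\sqrt d,
\end{equation}
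and
\begin{equation}\label{e:mean}
\sqrt d\le\E[R_0]\le C\sqrt d .
\end{equation}
For every directional measure, the number $f_{d-1}(Z_0)$ of facets of $Z_0$ satisfies
\begin{equation}\label{e:facets}
\E[f_{d-1}(Z_0)]=\E[W(Z_0)]\le Cd^{3/2}.
\end{equation}
\end{theorem}

The exponent in \eqref{e:facets} is optimal, since $\E[f_{d-1}(Z_0)]\sim\sqrt{2\pi/3}\,d^{3/2}$ in the isotropic case \citep{Kab23}. The Mondrian cell has $\PP[R_0\ge a]\ge e^{-a}$, so \eqref{e:tail} is also optimal up to its constants.

A translate of the typical cell can be coupled to lie inside $Z_0$ \citep[Corollary 10.4.1]{SW08}. Thus \eqref{e:tail} holds for its circumradius as well. In particular, the superposition of $M$ arbitrarily rotated Mondrian tessellations of lifetime $\lambda$ corresponds to $M\lambda$ times a tight measure, so its typical cell has circumradius $\mathcal O(\sqrt d/(M\lambda))$ with an exponential tail. For fixed $d$ and $\lambda$, the bound in Lemma 1 of \citet{OO25} becomes informative only at the larger scale $M^{-1/d}$.

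We briefly describe the method and give the details in the Appendix. A tight measure need not satisfy any useful moment or small-ball condition, so we consider each size of $\ip ux$ separately. If $x\in Z_0$, then no hyperplane within distance $s$ of the origin has $\ip ux>s$. The directions with $\ip ux\ge3s$ are therefore separated from a Poisson sample by a margin. A generalization bound for linear classifiers shows that they have measure at most about $\|x\|_2^2s^{-3}\log s$. This is too little for the large values of $\ip ux$ to account for $\int\ip ux^2\dd\mu=\|x\|_2^2$, and the bounded values contribute only $\mathcal O(d)$.

\section{PROOFS OF MAIN RESULTS}\label{s:proofs}

\noindent\textit{Proof of Theorem~\ref{t:sampler}.}
\emph{(a)} For each tree shape, take as reference measure the product of $\dd\tau_v\,\Lambda(\dd H_v)$ over the internal nodes, restricted to times and hyperplanes compatible with that shape. At an internal node, the factor $W(S)$ in the exponential density cancels the normalization of the cut. The law of $T_n$ therefore has density
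\[
p_n(T)=\exp\Big(-\int_0^\lambda\sum_{S\in\pi_t}W(S)\,\dd t\Big).
\]

Let $T'$ be a tree on the first $n-1$ points. Route $x_n$ down $T'$, let $P_t$ be the set held by the node of this path that is alive at time $t$, and let
\[
N_t=[P_t\cup\{x_n\}]\setminus[P_t]
\]
be the set of hyperplanes separating $x_n$ from all of $P_t$. A tree $T$ on $n$ points restricts to $T'$ in exactly one of two ways. Either it has no further cut, in which case we set $\tau=\lambda$, or it has one further cut $H\in N_\tau$ at a time $\tau<\lambda$, which isolates $x_n$. Before time $\tau$, the blocks of $T$ are those of $T'$ with $x_n$ added to $P_t$. Afterwards, they are those of $T'$ together with a singleton. Hence
\[
p_n(T)=p_{n-1}(T')\exp\Big(-\int_0^\tau\Lambda(N_t)\,\dd t\Big).
\]
The last factor describes the first point of a Poisson process with intensity $\one[H\in N_t]\,\dd t\,\Lambda(\dd H)$. For $\tau<\lambda$ it is the density of that point, and for $\tau=\lambda$ it is the probability that there is none.

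Let $y(t)$ be the newest point of $P_t$. Given $T'$, the proposals of the sampler, continued along the whole path, form a Poisson process with intensity
\begin{equation}\label{e:proposals}
\one\big[H\in[\{x_n,y(t)\}]\big]\,\dd t\,\Lambda(\dd H).
\end{equation}
We have $N_t\subseteq[\{x_n,y(t)\}]$, and Step 2 exhausts the list precisely when $H\in N_t$. The first accepted proposal therefore has the required law, and (a) follows by induction.

\emph{(b)} Given a set $S$ of indices and a hyperplane $H$, write down the sides of the points of $S$ in order of arrival. For $i\in S$, let $r(S,i,H)$ be the number of consecutive points immediately preceding $i$ in this sequence that lie on the side opposite to $x_i$. Split the sequence into maximal runs of equal sides. Then $r(S,i,H)$ is nonzero only if $i$ begins a run other than the first, in which case it is the length of the preceding run. Every run except the last is counted once, so
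\begin{equation}\label{e:runs}
\sum_{i\in S}r(S,i,H)\le|S|\,\one\big[H\in[S]\big].
\end{equation}

Consider the insertion of $x_i$, with $P_t$ and $\tau$ defined as in (a). A proposal $(t,H)$ has $r(P_t\cup\{i\},i,H)\ge1$, and Step 2 makes at most this many side tests. Let $Q_i$ be the sum of these numbers over all proposals that are examined. A proposal at time $t$ is examined if and only if no earlier proposal was accepted. The Mecke formula for the process \eqref{e:proposals} thus gives
\[
\E[Q_i]=\E\int_0^\lambda\one[\tau>t]\int r(P_t\cup\{i\},i,H)\,\Lambda(\dd H)\,\dd t .
\]
The indicator in \eqref{e:proposals} has been dropped because $r$ vanishes wherever it does.

Later insertions do not alter the restriction of the tree to the first $i$ points. In terms of the final tree $T_n$, we therefore have $\tau>t$ if and only if $S_t(i)$ contains an index smaller than $i$, and in that case $P_t=S_t(i)\cap\{1,\dots,i-1\}$. It follows that
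\begin{equation}\label{e:Q}
\E[Q_i]=\E\int_0^\lambda\int r(S_t(i),i,H)\,\Lambda(\dd H)\,\dd t .
\end{equation}
Summing over $i$ and applying \eqref{e:runs} and \eqref{e:depth}, we obtain
\[
\sum_{i=1}^n\E[Q_i]\le\E\int_0^\lambda\sum_{S\in\pi_t}|S|\,W(S)\,\dd t=\E[L_n].
\]
Finally, the $i$-th insertion visits at most $\depth_i(i)+1$ nodes, and $\depth_i(i)\le\depth_n(i)$. At each of them, at most one draw fails to be a proposal. The insertion thus uses at most $Q_i+\depth_n(i)$ side tests and $Q_i+\depth_n(i)+1$ draws. The remaining work is proportional to these numbers, which proves (b).

\emph{(c)} The law of the STIT tree does not depend on the order of the points. By exchangeability, we may evaluate \eqref{e:Q} for $i=n$ by generating the points and the tree first, and then choosing a uniformly random order of arrival.

Fix a block $S$ and a hyperplane that splits it into parts of sizes $p,q\ge1$. The last of all $n$ points lies in the first part with probability $p/n$. Given this, the other $p-1$ points of that part cut the second part into $p$ possibly empty runs of equal expected length, so the mean of $r$ is $q/p$. Adding the symmetric case, the pair $(S,H)$ contributes
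\[
\frac pn\cdot\frac qp+\frac qn\cdot\frac pq=\frac{|S|}n .
\]
Hence $\E[Q_n]=\E[L_n]/n=\E[\depth_n(n)]$, and the counts at the end of (b) give (c).\hfill$\square$

\medskip
In the remaining proofs we use that, for $A,B>0$,
\begin{equation}\label{e:int}
B\log(1+\lambda A/B)\le\int_0^\lambda\min\{A,B/t\}\,\dd t\le2B\log(1+\lambda A/B).
\end{equation}
This holds because the integrand lies between $AB/(B+At)$ and twice that quantity.

\medskip
\noindent\textit{Proof of Theorem~\ref{t:depth}.}
\emph{(a)} We use Dudley's entropy bound, symmetrization, contraction, and Gaussian concentration \citep{LT91}. Similar estimates for random embeddings appear in \citet{IN07} and \citet{PV14}. A subset $S\subseteq\mathcal X$ is covered by $2^{kj}$ sets of diameter at most $2^{-j}\diam S$ for every $j$, so \eqref{e:gauss} and Dudley's bound give
\begin{equation}\label{e:dudley}
W(S)\le C\sqrt k\,\diam S .
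\end{equation}

We claim that $\E[\diam S_t(i)]\le Ck/t$. Translate so that $x_i=0$. By \eqref{e:gauss}, the Poisson hyperplanes with intensity measure $t\Lambda$ can be written as $H(g_j,b_j)$. Here the $g_j$ are independent standard Gaussian vectors, and $b_j=\Gamma_j/(\sqrt{2\pi}\,t)$ for the arrival times $\Gamma_j$ of an independent unit rate Poisson process. Let $r\ge r_0=C_0k/t$, with $C_0$ a large universal constant, and let $m=\lfloor tr/4\rfloor$. Suppose that the shell $A=\{y\in\mathcal X:r\le\|y\|_2<2r\}$ is nonempty, and set
\[
\Delta=\max_{y\in A}\Big(\frac{\|y\|_2}{\sqrt{2\pi}}-\frac1m\sum_{j=1}^m\ip{g_j}y_+\Big).
\]
Since $\E\ip gy_+=\|y\|_2/\sqrt{2\pi}$, symmetrization, contraction, and \eqref{e:dudley} yield
\[
\E[\Delta]\le\frac2{\sqrt m}\,\E\max_{y\in A}\ip gy\le Cr\sqrt{k/m}.
\]
Moreover, $\Delta$ is a $2r/\sqrt m$-Lipschitz function of $(g_1,\dots,g_m)$. For $C_0$ large, we conclude that $\Delta\le r/(2\sqrt{2\pi})$ outside an event of probability $e^{-cm}$.

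If some $y\in A$ shares a cell with the origin, then $\ip{g_j}y_+\le b_m$ for all $j\le m$. Together with the bound on $\Delta$, this forces $\Gamma_m\ge tr/2\ge2m$, which has probability at most $e^{-cm}$. Thus $S_t(i)$ meets $A$ with probability at most $2e^{-ctr}$. Summing over the shells with $r=2^lr_0$ gives
\[
\E\Big[\max_{y\in S_t(i)}\|y\|_2\Big]\le r_0+\sum_{l\ge0}2^{l+2}r_0\,e^{-c2^ltr_0}\le Ck/t ,
\]
which proves the claim. By \eqref{e:dudley}, we now have $\E[W(S_t(i))]\le C\sqrt k\min\{D,k/t\}$. The upper bound follows from \eqref{e:depth} and \eqref{e:int}. The matching example is given in Appendix~\ref{a:lower}.

\emph{(b)} We begin with a one-dimensional estimate. Let $F$ be the distribution function of a log-concave density on $\R$. The function $I(q)=F'(F^{-1}(q))$ is concave on $(0,1)$ \citep{Bob96}. With $I^*=\sup I$, it follows that $I^*\min\{q,1-q\}\le I(q)\le I^*$. Let $Y_1,\dots,Y_m$, where $2\le m\le n$, be i.i.d.\ with distribution function $G$ and a density between $F'/\beta$ and $\beta F'$. Substituting $q=F(b)$, we find
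\begin{align*}
\E\big[\max_jY_j-\min_jY_j\big]&\le\int_\R\min\{1,mG,m(1-G)\}\,\dd b
\le\frac2{I^*}\int_0^{1/2}\min\Big\{\frac1q,m\beta\Big\}\dd q\le\frac{2\log(2\beta n)}{I^*},\\
\E|Y_1-Y_2|&=\int_\R2G(1-G)\,\dd b\ge\frac1\beta\int_\R\min\{F,1-F\}\,\dd b\ge\frac1{4\beta I^*}.
\end{align*}
The expected range is therefore at most $8\beta\log(2\beta n)\,\E|Y_1-Y_2|$.

Represent $S_t=S_t(i)$ by a Poisson hyperplane tessellation independent of the data. Condition on the tessellation and on the cell in which each point falls. The points of $S_t$ are then i.i.d.\ from the restriction of $hf$ to a convex cell. Their density is within a factor $\beta$ of a log-concave probability density, and so are its one-dimensional marginals. We apply the estimate above to each projection $\ip u\cdot$ and integrate against $\mu$. Since $(m-1)/m\ge1/2$ for $m\ge2$, and both sides below vanish on singletons, we get
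\begin{equation}\label{e:balance}
\E[W(S_t)]\le16\beta\log(2\beta n)\;\E\Big[\frac1{|S_t|}\sum_{j\in S_t}\rho(x_i,x_j)\Big].
\end{equation}

Now condition on the data instead. When the chain $S_t$ loses a fraction $\alpha$ of its points, $\log|S_t|$ drops by at least $\alpha$. Each $j\in S_t$ is lost at rate $\rho(x_i,x_j)$, and the total drop is at most $\log n$. Hence
\[
\int_0^\lambda\E\Big[\frac1{|S_t|}\sum_{j\in S_t}\rho(x_i,x_j)\Big]\dd t\le\log n .
\]
Combining this with \eqref{e:balance} and \eqref{e:depth} proves (b).

\emph{(c)} By \eqref{e:zero} and \eqref{e:facets}, we have $\E[W(S_t(i))]\le\min\{W(\mathcal X),Cd^{3/2}/t\}$. The result follows from \eqref{e:depth} and \eqref{e:int}.\hfill$\square$

\medskip
\noindent\textit{Proof of Theorem~\ref{t:stateless}.}
The update times of one point form a Poisson process with intensity $\sqrt{\pi/2}\,w(t)$. By \eqref{e:int}, their expected number is at most $4\sqrt\pi\,\ell^{3/2}\log(1+\lambda D/(2\ell))$, which gives the first claim.

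Both $\pi_t$ and $\tilde\pi_t$ are Markov chains in which the blocks split independently. We compare their rates for a block $S$ at time $t$, writing $w=w(t)$ and $\omega_g=\max_{x,y\in S}\ip g{x-y}$. The slab boundaries have offsets in $w(\mathbb Z-U)$, and so each offset occurs at rate $\sqrt{\pi/2}\,\dd b$. If $\omega_g\le w$, then almost surely at most one boundary meets the hull of $S$. By \eqref{e:gauss}, such vectors $g$ contribute the same rates to the two chains. With $r_{ij}=\|x_i-x_j\|_2$, the remaining vectors contribute to either chain a total rate of at most
\[
\sqrt{\pi/2}\;\E\big[\omega_g\one[\omega_g>w]\big]\le\sum_{i<j\text{ in }S}r_{ij}\,e^{-w^2/(2r_{ij}^2)} .
\]
Couple the chains until one of these remaining transitions occurs. By \eqref{e:zero}, the probability that this happens is at most
\[
2\sum_{i<j}\int_0^\lambda r_{ij}\exp\Big(-tr_{ij}-\frac{w(t)^2}{2r_{ij}^2}\Big)\dd t .
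\]
Since $r_{ij}\le D$, at each time we have either $w(t)^2\ge2\ell r_{ij}^2$ or $tr_{ij}>2\ell$. In both cases the integrand is at most $e^{-\ell}r_{ij}e^{-tr_{ij}/2}$. Each integral is thus at most $2e^{-\ell}$, as required.\hfill$\square$

\section{CONCLUSION}

The efficiency of the Mondrian process does not depend on its cells being boxes. If one can draw a hyperplane across a segment, then one can sample the corresponding STIT process exactly and online, with a constant overhead over routing the data. In high dimension, the isotropic process is asymptotically cheaper than the rotation that was introduced to avoid it. The proof of Theorem~\ref{t:sampler} uses only that $\Lambda$ is a measure on bipartitions under which each pair is separated with finite mass. It therefore also applies to curved cuts and to non-Euclidean input spaces.

Our results concern expected operation counts, and we have not run experiments. The exact sampler keeps the data, together with $\mathcal O(L_n+n)$ pointers and at most $n-1$ hyperplanes per tree. For sequences that are not exchangeable its guarantee is amortized, so one insertion can be slow. We leave open whether an exact sampler for general directions can achieve constant overhead on every individual insertion.

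\appendix
\section{APPENDIX}

In this Appendix, we prove Theorem~\ref{t:cells}, the lower bound in Theorem~\ref{t:depth}(a), and the hardness statement from the Introduction.

\subsection{Proof of Equation \eqref{e:tail}}

We first prove a Poisson version of the large-margin generalization bound. The argument combines the classical ghost sample with compression by the perceptron algorithm, an idea used by \citet{GHW00}.

\begin{lemma}\label{l:margin}
Let $\xi$ be a Poisson process on $S^{d-1}$ whose intensity measure $\nu$ has total mass $N<\infty$. Let $r\ge1$ and $m\ge8$. Let $A$ be the event that some $x$ with $\|x\|_2\le r$ satisfies
\[
\ip ux\le1\ \text{ for all }u\in\xi\qquad\text{and}\qquad\nu(\{u:\ip ux\ge3\})\ge m .
\]
Then $\PP[A]\le2^{1-m/2}(2/z)^{10r^2}e^{6zN}$ for every $z\in(0,1]$.
\end{lemma}

\noindent\textit{Proof of Lemma~\ref{l:margin}.}
Points are counted with multiplicity. Let $\xi'$ be an independent copy of $\xi$. Suppose that $A$ holds with witness $x$. By Chebyshev's inequality, with conditional probability at least $1/2$ there are at least $m/2$ points $u\in\xi'$ with $\ip ux\ge3$. Label these points $+1$ and the points of $\xi$ as $-1$.

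Write $\bar u=(u,1)$, so that $\|\bar u\|_2^2=2$. The vector $(x,-2)$ has squared norm at most $5r^2$, and its inner product with each labeled $\bar u$, multiplied by the label, is at least $1$. By the perceptron theorem \citep{Nov62}, the labeled points are strictly separated by a vector $\theta$ that is a sum of at most $K=\lfloor10r^2\rfloor$ of the vectors $\pm\bar u$, with repetitions allowed.

Let $A'$ be the event that, for some sum $\theta$ of at most $K$ vectors $\pm\bar u$ with $u\in\xi+\xi'$, the set $\{u:\ip\theta{\bar u}>0\}$ contains at least $m/2$ points of $\xi+\xi'$ and none of $\xi$. We have shown that $\PP[A]\le2\PP[A']$.

Condition on $\xi+\xi'$ and let $J$ be its number of points. Each point belongs to $\xi$ independently with probability $1/2$. The number of candidates for $\theta$ is at most
\[
\binom{2J+K}K\le z^{-K}(1+z)^{2J+K}\le(2/z)^K(1+3z)^J,
\]
and each succeeds with probability at most $2^{-m/2}$. Since $J$ is Poisson with mean $2N$, we have $\E[(1+3z)^J]=e^{6zN}$, and the lemma follows.\hfill$\square$

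\medskip
\noindent\textit{Proof of Equation \eqref{e:tail}.}
Since $\mu$ is even, we can write $Z_0=\{x:\ip ux\le b\text{ for all }(u,b)\in\eta\}$, where $\eta$ is a Poisson process on $S^{d-1}\times(0,\infty)$ with intensity $2\,\dd\mu\,\dd b$. Let $\varepsilon=1/1200$. Choose a universal $s_*\ge\varepsilon^{-2}$ such that
\begin{equation}\label{e:sstar}
\sqrt s\,\log2\ge10\log(2s^3)+12\qquad\text{for all }s\ge s_* .
\end{equation}
Let $a>12s_*\sqrt d$. Consider the levels $s_j=2^{-j}a$ for $0\le j\le j_*$, where $s_*\le s_{j_*}<2s_*$. Put
\[
r_j=a/s_j,\qquad\gamma_j=s_j^{-1/2}+\varepsilon2^{-j/2}.
\]
Let $A_j$ be the event that some $x\in Z_0$ with $\|x\|_2=a$ has $\mu(\{u:\ip ux\ge3s_j\})\ge r_j^2\gamma_j$.

We apply Lemma~\ref{l:margin} to $x/s_j$ and the directions of the points $(u,b)\in\eta$ with $b\le s_j$. The parameters are
\[
\nu=2s_j\mu,\qquad N=2s_jd,\qquad r=r_j,\qquad m=2s_jr_j^2\gamma_j\ge8,\qquad z=s_j^{-3}.
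\]
Since $d\le a^2$, we have $6zN\le12r_j^2$. By \eqref{e:sstar} and the identity $s_jr_j^2=2^ja$,
\[
\PP[A_j]\le2\exp\Big(-r_j^2\big[s_j\gamma_j\log2-10\log(2s_j^3)-12\big]\Big)\le2\cdot2^{-\varepsilon a2^{j/2}} .
\]
As $\varepsilon a\ge8$, these probabilities sum to at most $2^{-\varepsilon a/2}$.

Suppose that $R_0\ge a$ and that no $A_j$ occurs. Since $Z_0$ is convex and contains the origin, it contains a point $x$ with $\|x\|_2=a$. Split the sphere into the set where $\ip ux<3s_{j_*}$ and the sets where $3s_j\le\ip ux<6s_j$. Because $\mu$ is even and tight,
\[
\frac{a^2}2=\int\ip ux_+^2\,\dd\mu(u)\le36s_*^2d+36a^2\sum_{j=0}^{j_*}\gamma_j\le36s_*^2d+\frac{a^2}4,
\]
where we have used $\sum_j\gamma_j\le4(s_*^{-1/2}+\varepsilon)\le8\varepsilon$. This contradicts $a>12s_*\sqrt d$. Therefore $\PP[R_0\ge a]\le2^{-\varepsilon a/2}$.\hfill$\square$

\subsection{Proof of Equations \eqref{e:mean} and \eqref{e:facets}}\label{a:facets}

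\noindent\textit{Proof of Equation \eqref{e:mean}.}
The upper bound follows by integrating \eqref{e:tail}. For the lower bound, we use a Poisson form of the sampling lemma of \citet{GW01}. Almost surely $Z_0$ is a polytope and no $d+1$ of the hyperplanes have a common point. Let $\theta$ be an independent uniform direction, and let $v$ maximize $\ip\theta\cdot$ over $Z_0$. Almost surely $v$ is a unique vertex, it lies on exactly $d$ hyperplanes, and $\theta$ is interior to its normal cone.

Deleting a hyperplane changes the maximizer if and only if it is one of these $d$. Adding a hyperplane changes the maximizer if and only if it separates $v$ from the origin. The Mecke formula and the Cauchy--Schwarz inequality therefore give
\[
d=\E[\rho(0,v)]=\E\int|\ip uv|\,\dd\mu(u)\le\sqrt d\;\E\|v\|_2\le\sqrt d\;\E[R_0],
\]
as required.\hfill$\square$

\medskip
\noindent\textit{Proof of Equation \eqref{e:facets}.}
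A hyperplane of the process supports a facet of $Z_0$ if and only if it meets the interior of the zero cell of the other hyperplanes. The Mecke formula thus gives $\E[f_{d-1}(Z_0)]=\E[W(Z_0)]$. If $\mu$ is tight, then $W(Z_0)\le2dR_0$, and the bound follows from \eqref{e:mean}.

The number of facets is unchanged by invertible linear maps, so it remains to reduce to the tight case. The map $x\mapsto B^{-T}x$ replaces $\mu$ by the image $\mu_B$ of $\|Bu\|_2\,\dd\mu(u)$ under $u\mapsto Bu/\|Bu\|_2$. The function $B\mapsto\int\|Bu\|_2\,\dd\mu(u)$ is a norm on matrices, so it attains its minimum on $\{\det B=1\}$. At a minimizer, differentiating along $e^{tX}B$ for all $X$ of trace zero shows that
\[
\int uu^T\dd\mu_B(u)=\int\frac{(Bu)(Bu)^T}{\|Bu\|_2}\,\dd\mu(u)
\]
is a positive multiple of $I_d$. Rescaling $B$ makes $\mu_B$ tight.\hfill$\square$

\subsection{Proof of the Lower Bound in Theorem~\ref{t:depth}(a)}\label{a:lower}

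Let $N=2^{k-2}$, let $c_0$ be a small universal constant, and choose $J\ge1$ with $2^{-J}D\le c_0k/\lambda$. The dataset in $\R^N$ consists of the points $2^{-l}De_j$, for $1\le l\le J$ and $1\le j\le N$, together with $NJ$ copies of the origin. Its diameter is at most $D$.

To bound the doubling dimension, take a subset of diameter $r$. If it lies on one axis, two sets of diameter $r/2$ cover it. Otherwise, all of its points have norm at most $r$. Those of norm at most $r/4$ form one set of diameter at most $r/2$, and at most $2N$ points remain. Since $2N+1\le2^k$, the doubling dimension is at most $k$.

Fix $t<\lambda$, and let $r$ be the largest of the radii $2^{-l}D$ that is at most $c_0k/t$. Then $r\ge\frac12\min\{D,c_0k/t\}$. Use the hyperplanes $H(g_m,b_m)$ from the proof of the upper bound. Given the offsets, the points $re_1,\dots,re_N$ share a cell with the origin independently, each with probability $p=\prod_m\Phi(b_m/r)$, where $\Phi$ is the standard normal distribution function. By Campbell's theorem,
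\[
\E[\log(1/p)]=\sqrt{2\pi}\,tr\int_0^\infty\log(1/\Phi(s))\,\dd s\le Cc_0k .
\]
For $c_0$ small, Markov's inequality gives $p\ge N^{-1/2}$ with probability at least $1/2$. Since $\sqrt N\ge8$, Chebyshev's inequality then shows that at least $\sqrt N/2$ of these points share a cell with the origin with probability at least $1/4$. They are orthogonal, so by \eqref{e:gauss} they form a set with $W\ge cr\sqrt k$.

By \eqref{e:depth} and \eqref{e:int}, the origin has expected depth at least $ck^{3/2}\log(1+\lambda D/k)$. Its copies make up half of the dataset, which completes the proof.\hfill$\square$

\subsection{Hardness of the Isotropic Cutting Rate}\label{a:hard}

We show that computing $W(S)$ to a prescribed number of bits is \#P-hard for the isotropic process. This follows from the familiar link between Gaussian cone measures and linear extensions.

Given a partial order $\prec$ on $\{1,\dots,m\}$ with $\mathcal E$ linear extensions, let $S=\{0\}\cup\{e_i-e_j:i\prec j\}\subset\R^{m+1}$, and let $Y=\max_{x\in S}\ip gx$. Then $\PP[Y=0]=\mathcal E/m!$, and the density of $Y$ on $(0,\infty)$ is at most $\binom m2/\sqrt{4\pi}$. By \eqref{e:gauss},
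\[
W(S\cup\{\delta e_{m+1}\})-W(S)=\sqrt{2\pi}\;\E\big[(\delta\ip g{e_{m+1}}-Y)_+\big]\in\Big[\frac{\delta\mathcal E}{m!},\ \frac{\delta\mathcal E}{m!}+m^2\delta^2\Big].
\]
With $\delta=1/(4m^2m!)$, the first $\mathcal O(m\log m)$ bits of the two rates determine $\mathcal E$. Computing $\mathcal E$ is \#P-complete \citep{BW91}. The difference above is the analogue of the rate that the online Mondrian algorithm evaluates at each node. The sampler of Section~\ref{s:alg} simulates a clock with this rate without evaluating it.\hfill$\square$

\end{document}
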